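# Estimating the Entropy Norm and Other Near-Power Moments Using Correlated Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

For fixed accuracy and $0<p\le2$, the moment $\sum_i|x_i|^p$ of a data stream of dimension $D$ can be estimated with $\Theta(\log D)$ bits. For other sums $\sum_i f(|x_i|)$, the general-purpose sketches use at least $\log^2D$ bits. We study streams with signed entries and functions $f(x)=x^{p+o(1)}$, $0<p<2$, that satisfy smoothness and monotonicity conditions. For every fixed accuracy, we determine the required space up to a constant factor, except in one intermediate range of growth where a factor $O(\log\log D)$ remains.

The entropy norm $\sum_i|x_i|\ln(1+|x_i|)$ needs only $\Theta(\log D)$ bits, and so does $f(x)=x^p(1+\ln x)^\beta$ for every $\beta\ge0$. Dividing by a logarithm raises the cost to $\Theta(\log D\log\log D)$. The functions $x^p\exp(\pm\ln^\gamma x)$, $0<\gamma<1$, cost $\Theta(\log^{1+\gamma/2}D)$. Our algorithms develop the correlated projections of Li and Zhang. Our lower bounds apply to all one-pass algorithms on streams of polynomial length.

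## 1 Introduction

Alon, Matias, and Szegedy [1] asked how much space is needed to estimate functions of the frequencies other than the moments. Entropy is a central example, because of its use in network anomaly detection [20]. Li and Zhang [14] showed that projections built from common random numbers greatly reduce the cost of estimating entropy from moments. This paper shows that correlated projections give optimal dependence on the dimension for a large class of statistics.

### 1.1 Data Streams

We use the **general turnstile model**. A vector $x\in\mathbb Z^D$ starts at zero and receives at most $D$ updates, each adding an integer of magnitude at most $D$ to one entry. Other polynomial bounds reduce to this case by enlarging $D$. Entries may be negative, as happens when two streams are compared.

Given $f$ with $f(0)=0$, the task is to estimate
$$F=\sum_{i=1}^Df(|x_i|)$$
within a factor $1\pm\epsilon$, with probability at least $2/3$, in one pass. Space means the number of bits kept between updates, including random seeds. Quantities that depend only on $f,D,\epsilon$ are part of the program, and we do not bound running time. Throughout, $L=\ln D$.

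### 1.2 Entropy, the Entropy Norm, and General Moments

Let $F_{(1)}=\sum_i|x_i|$, and let $H$ be the Shannon entropy of $|x|/F_{(1)}$. The *entropy norm* [7, 20] is the nonlinear part of $H$. We add $F_{(1)}$ to it, so that every nonzero entry contributes:
$$\sum_i|x_i|\,(1+\ln|x_i|)=F_{(1)}\,\bigl(1+\ln F_{(1)}-H\bigr).\tag{1}$$
On nonnegative streams, skewed stable projections estimate $H$, and hence (1), with a number of counters independent of $D$ [9, 13]. Those projections do not apply to signed streams, where interpolation between moments costs additional logarithmic factors [10].

For general $f$, the zero-one laws of [5, 6] identify functions that admit polylogarithmic or subpolynomial space, without determining the space itself. The closest upper bounds are those of Pettie and Wang [16] and Wang [18]. They use $O(\epsilon^{-2}\log^2D)$ bits and a random oracle, for $f$ with a Lévy–Khintchine representation. Bounds tight up to constants are known for $x^p$, $0<p\le 2$ [12], and for distinct elements [19]. We know of no earlier tight bounds for the non-power examples below on signed streams.

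### 1.3 Correlated Stable Random Projections

Stable projections [11] multiply each entry by a random variable whose tail resembles that of $U^{-1/\alpha}$, with $U$ uniform. Li and Zhang [14] use the same random numbers for $\alpha=1$ and $\alpha=1+\Delta$. Writing $d=\ln(1/U)$, their two projections essentially carry the weights $e^d$ and $de^d$.

Our starting point is that these two counters also yield the projection with weights $(s-d)e^{d-s}$, for **any $s$ chosen after the stream has ended**. A subsampling sketch would keep separate counters for about $\log D$ values of $s$. We therefore ask how many correlated counters are needed to reproduce all those levels for a given $f$.

### 1.4 Our Results

We call $f$ **regular** if
$$f(x)=x^pe^{G(\ln x)}\quad(x\ge1),\qquad 0<p<2,$$
where $G\in C^2[0,\infty)$ satisfies the following conditions:

- $G$ is monotone, $G(0)=0$, $p+G'>0$, and $G'(u)\to0$ as $u\to\infty$.
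- Both $G''(u)$ and the **curvature** $c(u)=u^2|G''(u)|$ are eventually monotone.

Every function of growth $x^{p+o(1)}$, $0<p<2$, built from arithmetic operations, $\exp$, and $\ln$ is within a bounded factor of a regular one. Put
$$\Psi(L)=\int_0^L\sqrt{|G''(u)|}\,du .$$

**Theorem 1.** *Let $f$ be regular and fix $\epsilon\in(0,1)$. As $D\to\infty$, the space needed to estimate $F$ is as follows.*

| | $c$ bounded | $c$ unbounded |
|---|---|---|
| $G$ nondecreasing | $\Theta(L)$ | $\Omega\bigl(L\sqrt{c(L)}\bigr)$ and $O\bigl(L\,\Psi(L)\bigr)$ |
| $G$ nonincreasing | $\Theta\bigl(L\,(1+\lvert G(L)\rvert)\bigr)$ | $\Theta\bigl(L\,\Psi(L)\bigr)$ |

*The two bounds in the upper right cell differ by a factor $O(\log\log D)$. They match if $c(u)/u^\gamma$ is eventually nondecreasing for some $\gamma>0$.*

*The upper bounds are attained by linear sketches and depend polynomially on $1/\epsilon$, with a degree that may depend on $f$. The lower bounds hold for every constant approximation factor, even when randomness is free.*

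For example, the theorem gives the following bounds for regular functions that are proportional to these expressions for large $x$.

| $f(x)$ | Space in bits |
|---|---|
| $x^p\ln^\beta x$ $(\beta\ge0)$, or $x^p\ln\ln x$ | $\Theta(\log D)$ |
| $x^p/\ln\ln x$ | $\Theta(\log D\,\log\log\log D)$ |
| $x^p/\ln^\beta x$ $(\beta>0)$ | $\Theta(\log D\,\log\log D)$ |
| $x^p\exp(\pm\ln^\gamma x)$ $(0<\gamma<1)$ | $\Theta(\log^{1+\gamma/2}D)$ |
| $x^{p\pm1/\ln\ln x}$ | $\Theta(\log^{3/2}D/\log\log D)$ |

**Corollary 1.** *For regular $f$ and fixed accuracy, $o(\log^{3/2}D)$ bits always suffice. Moreover, $O(\log D)$ bits suffice if and only if, for some constant $C$,*
$$x^p/C\le f(x)\le Cx^p(1+\ln x)^C\qquad(x\ge1).$$

In particular, both (1) and $1+\ln F_{(1)}-H$ can be estimated within $1\pm\epsilon$ on signed streams with $\mathrm{poly}(1/\epsilon)\log D$ bits.

### 1.5 Why Is $x\ln x$ Cheaper than $x/\ln x$?

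For $x\ln x$, the weight needed at level $s$ is roughly $(s-d)e^{d-s}$. The factor $s-d$ is a distance, and a distance can be recovered by subtracting two short sketches. For $x/\ln x$, the factor is roughly $1/(s-d)$. Each dyadic range of $s-d$ then needs its own counter, and the lower bound shows that no algorithm avoids this cost.

Several of our tools are borrowed. The sampling step combines precision sampling [2], rescaling by an inverse function as used for Orlicz norms [3], and hashing with random signs [1, 8]. The Hilbert space embedding in Sec. 3.1 is classical [15]. The lower bound uses geometric weights as in [12], information per step as in [4], and the argument of [17, 19] that sums of conditionally independent inputs are nearly shift invariant. The new ingredients are the low-dimensional representations of Sec. 3 and the families of dilations in Sec. 4.

## 2 Our Proposed Algorithm

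Constants may depend on $f$. The notation $a\asymp b$ means that $a/b$ lies between two positive constants.

### 2.1 Regular Functions

We use four consequences of the definition.

**(P1)** The function $p+G'$ lies between two positive constants. With $q=(p+2)/2<2$, we have $f(tx)\le Ct^qf(x)$ for $t,x\ge1$.

**(P2)** Since $G''$ is eventually monotone and $G'\to0$, we have $G''\to0$. Thus, for large $u$, $|G''|$ is nonincreasing and $|G'(u)|=\int_u^\infty|G''|$. A nondecreasing $G$ is eventually concave, and a nonincreasing $G$ is eventually convex.

**(P3)** If $c$ is bounded, then it is eventually nonincreasing or has a positive limit. In either case $|G'(u)|\le2c(u)/u$ for large $u$. Hence $G'=O(1/u)$ and $(G')^2=O(|G''|)$.

**(P4)** If $c$ is unbounded, then it eventually increases to infinity. For large $u$, this gives $|G''(2u)|\ge|G''(u)|/4$, and so $c(u)\le4u|G'(u)|=o(u)$.

In particular, multiplying $L$ by a constant changes each bound in Theorem 1 by at most a constant factor.

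Define
$$h(v)=f^{-1}(e^{pv})\quad(v\ge0),\qquad h(v)=1\quad(v<0).$$
By (P1), $\ln h$ is Lipschitz on $\mathbb R$. For $v\ge0$, let $w(v)=e^v/h(v)$ and $\omega=\ln w$. If $u=\ln h(v)$, then $pv=pu+G(u)$. Consequently $u/v\to1$, and
$$\omega(v)=\frac{G(u)}p,\qquad \omega'(v)=\frac{G'(u)}{p+G'(u)},\qquad \omega''(v)=\frac{p^2G''(u)}{(p+G'(u))^3}.\tag{2}$$

### 2.2 The Sketch and the Estimator

We may assume $1/D\le\epsilon\le1/10$, since for smaller $\epsilon$ we can store $x$. Let $\mathcal G=\epsilon\mathbb Z\cap[0,V]$, where $V$ is a sufficiently large constant multiple of $L$.

A **representation** of dimension $r$ consists of vectors $y(d)\in\mathbb R^r$ and linear maps $\Lambda_s$, for $d,s\in\mathcal G$, together with a norm $\|\cdot\|_*\le\|\cdot\|_2$ on the common target space of the maps. The vectors and maps may depend on a random seed. Their dimensions and entries are bounded by $D^{O(1)}$.

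The representation has parameters $A\ge1$ and $\delta$ if the following hold for every fixed $s,d$, with $v=s-d$ and $z=\Lambda_sy(d)$.

**(R1)** With probability at least $1-\delta$, we have $h(v)\|z\|_*\ge1$, and also $h(v)\|z\|_*\le e^{C_1\epsilon}$ if $v\ge0$. Here $C_1$ depends only on $f$.

**(R2)** If $v\ge0$, then $E\,(h(v)\|z\|_2)^4\le A$.

Given a representation, let $k=\lceil100/\epsilon^2\rceil$ and replace every entry of $x$ by $2k$ copies. In the rest of this section, $i$ indexes the copies, while $F$ remains the original sum.

Choose a prime $M\in[2kD,4kD]$ and pairwise independent $U_i$, uniform on $\{1/M,2/M,\dots,1\}$. The **depth** $d_i$ is $p^{-1}\ln(1/U_i)$, rounded down to a multiple of $\epsilon$. Thus $d_i\in\mathcal G$, and
$$P(d_i\ge t)\le e^{-pt}\quad(t\in\mathbb R),\qquad P(d_i\ge t)\ge e^{-p(t+\epsilon)}-1/M\quad(t\ge0).\tag{3}$$
Also choose four-wise independent signs $\sigma_i$ and a pairwise independent hash function $g$ into $B$ buckets. These choices are independent of one another and of the representation. We maintain
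$$X_j=\sum_{i:\,g(i)=j}\sigma_ix_i\,y(d_i)\in\mathbb R^r,\qquad j=1,\dots,B.\tag{4}$$
The $r$ projections in a bucket are correlated, because they share signs and depths.

At query time, let $\hat n_s$ count the buckets with $\|\Lambda_sX_j\|_*\ge1-\epsilon$. **Our estimator** is
$$\hat F=\tfrac12e^{p\hat s},\qquad \hat s=\max\{s\in\mathcal G:\hat n_s\ge k\}.\tag{5}$$
If no such $s$ exists, we return zero.

### 2.3 Theoretical Analysis

**Lemma 1.** *There are $B$ and $1/\delta$, polynomial in $A/\epsilon$ and independent of $D$ and $r$, such that a representation with parameters $A,\delta$ gives $\hat F=(1\pm O(\epsilon))F$ with probability at least $0.85$. The sketch uses $O(Br\log D)$ bits, in addition to the seed of the representation.*

**Proof.** Round the entries of $y(d)$ to multiples of $D^{-C}$. For large $C$, this changes every $\Lambda_sX_j$ by at most $\epsilon/2$ in Euclidean norm, and it gives the space bound. The case $x=0$ is immediate. Assume $F\ge1$ and ignore the zero entries.

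*Ideal counts.* Put
$$a_i=\frac{|x_i|}{h(s-d_i)},\qquad n_s(t)=\#\{i:a_i\ge t\},\qquad \mu_s=2kFe^{-ps}.$$
Note that $d_i>s$ implies $a_i\ge1$. For $0<t\le1$, the event $a_i\ge t$ is exactly the event $d_i\ge s-p^{-1}\ln f(|x_i|/t)$. By (3) and (P1),
$$E\,n_s(t)\le e^{-ps}\sum_if(|x_i|/t)\le Ct^{-q}\mu_s.\tag{6}$$
Integrating against $2t\,dt$ and using $q<2$, we get
$$E\sum_i\min(1,a_i^2)\le C\mu_s.\tag{7}$$

*Recovering one level.* Let $\tau=(1-2\epsilon)e^{-C_1\epsilon}$. Fix $\delta_1>0$ and $s\in\mathcal G$ with $\mu_s\le2k$. We show that, with probability at least $1-\delta_1$,
$$n_s(1)\le\hat n_s\le n_s(\tau).\tag{8}$$
By (7), with probability at least $1-\delta_1/4$, we have $\sum_i\min(1,a_i^2)\le W$, where $W=O(k/\delta_1)$. Fix such depths.

For a parameter $\eta\in(0,1)$, call $i$ *large* if $a_i\ge\eta$ and *small* otherwise. There are at most $W/\eta^2$ large indices. Except with probability $W^2/(\eta^4B)+\delta W/\eta^2$, they occupy different buckets and all satisfy (R1).

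Write $z_i=x_i\Lambda_sy(d_i)$, and let $e_j$ be the sum of $\sigma_iz_i$ over the small indices in bucket $j$. Small indices have $d_i\le s$. Four-wise independence, (R2), and Cauchy–Schwarz give
$$\sum_jE\|e_j\|_2^4\le\sum_{i\text{ small}}E\|z_i\|_2^4+\frac3B\sum_{i\ne i'\text{ small}}E\|z_i\|_2^2\|z_{i'}\|_2^2\le A\Bigl(\eta^2W+\frac{3W^2}B\Bigr).$$
Hence all $\|e_j\|_2\le\epsilon/2$, except with probability $16\epsilon^{-4}A(\eta^2W+3W^2/B)$.

Choose first $\eta$, and then $1/B$ and $\delta$, polynomially small in $\epsilon\delta_1/A$, so that the total failure probability is at most $\delta_1$. Outside the failure events, each decoded bucket is within $\epsilon$ of zero, or of $\pm z_i$ for its single large index $i$. Now (R1) gives (8).

*High levels.* For any $s$, the probability that some $a_i\ge1$ is at most $\mu_s$. The indices with $a_i<1$ contribute an expected total of at most $C\sqrt A\,\mu_s$ to the squared Euclidean norms of the buckets. Thus $P(\hat n_s>0)\le C\sqrt A\,\mu_s$.

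The $\mu_s$ form a geometric sequence with ratio $e^{-p\epsilon}$. So, for some $\mu^*\asymp\epsilon/\sqrt A$, with probability at least $0.95$ we have $\hat n_s=0$ whenever $\mu_s<\mu^*$. Only $O(\epsilon^{-1}\log(A/\epsilon))$ levels satisfy $\mu^*\le\mu_s\le2k$. Choose $\delta_1$ so that (8) holds at all of them with probability at least $0.95$.

*Locating $\hat s$.* Let $s^-$ be the largest level with $\mu_s\ge(1+4\epsilon)k$. Then $\mu_{s^-}\le2k$, so $e^{ps^-}\ge F\ge f(|x_i|)$ for all $i$. The lower bound in (3) gives
$$E\,n_{s^-}(1)\ge e^{-2\epsilon}(1+4\epsilon)k-1\ge(1+\epsilon)k.$$
The first inequality in (6) and (P1) give $E\,n_s(\tau)\le(1+C\epsilon)\mu_s$. Let $s^+$ be the smallest multiple of $\epsilon$ at which this bound is at most $(1-\epsilon)k$.

By pairwise independence and Chebyshev's inequality, $n_{s^-}(1)\ge k$ and $n_{s^+}(\tau)<k$ with probability at least $0.97$. Since $n_s(\tau)$ is nonincreasing in $s$, we obtain $s^-\le\hat s<s^+$ with probability at least $0.87$. In that case $\mu_{\hat s}=(1\pm O(\epsilon))k$, and $\hat F=kF/\mu_{\hat s}$. $\square$

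The next lemma lets us ignore negative and bounded values of $v$.

**Lemma 2.** *Let $v_0>0$ be a constant. Suppose a construction satisfies (R2) and, in place of (R1), satisfies with probability at least $1-\delta$*
$$h(v)\|z\|_*\le e^{C\epsilon}\ \text{ if }v\ge0,\qquad h(v)\|z\|_*\ge e^{-C\epsilon}\ \text{ if }v\ge v_0.\tag{9}$$
*Adding $O(1/\epsilon)$ coordinates turns it into a representation with parameters $O(A),\delta$.*

**Proof.** Let $C_2$ be a Lipschitz constant of $\ln h$, and let $n=\lceil v_0/\epsilon\rceil$. For each residue $\nu$ modulo $n$, add the coordinate $e^{C_2d}\,\mathbf 1\{d/\epsilon\equiv\nu\}$.

Given $s$, let $v_\nu$ be the multiple of $\epsilon$ in $[0,n\epsilon)$ with $(s-v_\nu)/\epsilon\equiv\nu$. Let $\Lambda_s$ multiply coordinate $\nu$ by $e^{-C_2(s-v_\nu)}/h(v_\nu)$. Exactly one new coordinate of $z$ is nonzero, and its value is
$$e^{-C_2(v-v_\nu)}/h(v_\nu).$$
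This equals $1/h(v)$ for $0\le v<n\epsilon$. It is at most $1/h(v)$ for larger $v$, and at least $1/h(v)$ for $v<0$. As the new norm, take the maximum of the old norm and the absolute values of the new coordinates. Finally, multiply $\Lambda_s$ by $e^{C\epsilon}$. $\square$

## 3 The Correlated Projections

By Lemmas 1 and 2, the upper bounds follow from constructions of small dimension that satisfy (9) and (R2) with $A=\mathrm{poly}(1/\epsilon)$.

### 3.1 The Entropy Norm and Other Logarithmic Factors

**Lemma 3.** *If $G$ is nondecreasing and $c$ is bounded, there is a construction with $A=O(1)$, dimension $\mathrm{poly}(1/(\epsilon\delta))$, and a seed of $\mathrm{poly}(1/(\epsilon\delta))\log D$ bits.*

**Proof.** By (2), (P2), and (P3), for large $v$,
$$0\le\omega'\le C/v,\qquad \omega''\le0,\qquad (\omega')^2\le C|\omega''|.$$
Let $K=w^{2/m}$, so that $K''=\frac2mK\bigl(\omega''+\frac2m(\omega')^2\bigr)$. For a large enough constant integer $m$, we have $K''\le0$ and $0\le vK'/K\le1/2$ for all large $v$.

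It follows that $K(v)/v$ eventually decreases to zero. We can therefore fix a large $v_0$ with $K(v)/v\ge K(v_0)/v_0$ on $(0,v_0]$. Define
$$\tilde K(v)=vK(v_0)/v_0\quad(v\le v_0),\qquad \tilde K(v)=K(v)\quad(v\ge v_0).$$
This function is concave and nondecreasing, with $\tilde K\le K$, $\tilde K(0)=0$, and $\tilde K'(\infty)=0$. Hence
$$\tilde K(v)=\int\min(v,t)\,\mu(dt)$$
for the positive measure $\mu=-d\tilde K'$.

Map $d$ to the function
$$(a,t)\mapsto2^{-1/2}\bigl(\mathbf 1\{a\le d<a+t\}-\mathbf 1\{a\le0<a+t\}\bigr)$$
in $L^2(da\,\mu(dt))$. The set of $a$ for which $[a,a+t)$ contains exactly one of $s,d$ has length $2\min(|s-d|,t)$. Restricting to $\mathcal G$, we obtain vectors $b(d)\in\mathbb R^{|\mathcal G|}$ with $b(0)=0$ and
$$\|b(s)-b(d)\|_2^2=\tilde K(|s-d|).$$

Let $\Pi_1,\dots,\Pi_m$ be independent matrices, each with $r_0$ independent rows of four-wise independent entries $\pm r_0^{-1/2}$. For a fixed vector $e$, the variable $\|\Pi_je\|_2^2$ has mean $\|e\|_2^2$ and variance at most $2\|e\|_2^4/r_0$ [1]. Put
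$$y(d)=e^d\bigotimes_{j=1}^m\bigl(1,\Pi_jb(d)\bigr).$$
Let $\Lambda_s$ be $e^{-s}$ times the tensor product of the maps $(\alpha,\beta)\mapsto\beta-\alpha\Pi_jb(s)$, and let $\|\cdot\|_*=\|\cdot\|_2$. For $v\ge0$,
$$h(v)\|z\|_2=\prod_{j=1}^m\frac{\|\Pi_j(b(d)-b(s))\|_2}{K(v)^{1/2}}.$$
This gives (R2) with $A=3^m$. With $r_0=\lceil2m/(\epsilon^2\delta)\rceil$, Chebyshev's inequality gives (9). The dimension is $(r_0+1)^m$, and each row needs $O(\log D)$ random bits. $\square$

### 3.2 Faster Growth

Here we express $\omega$ locally as an upper envelope of parabolas. The parabolas bend more than $\omega$ does, which allows one small family to serve every $s$.

**Lemma 4.** *If $G$ is nondecreasing and $c$ is unbounded, there is a deterministic construction with $A=O(\epsilon^{-2})$ and dimension $O(\Psi(L)/\epsilon)$.*

**Proof.** Let $U$ range over the powers of two in $[U_0,V]$, where $U_0$ is a large constant power of two. Define $\Delta=\Delta_U$ by
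$$\Delta^{-2}=\max_{[U/2,\,6U]}|\omega''|.$$
By (2) and (P4), we have $U/\Delta\asymp\sqrt{c(U)}$ and $v\omega'(v)\to\infty$. We may thus assume that $\Delta\le U/2$, that $\omega$ is concave beyond $U_0/2$, and that $w(2v)\ge2w(v)$ beyond $U_0$.

Write $d=nU-t$, with $n$ an integer and $t\in[0,U)$. We call $n$ the *window* of $d$. For each residue $\nu$ modulo $8$, and each $\theta\in\epsilon\mathbb Z$ with $|\theta-\Delta\omega'(U)|\le8U/\Delta$, use the coordinate
$$y_{U,\nu,\theta}(d)=e^d\,\mathbf 1\{n\equiv\nu\}\exp\bigl(\theta t/\Delta-t^2/\Delta^2\bigr).$$
The dimension is $O\bigl(\epsilon^{-1}\sum_U\sqrt{c(U)}\bigr)=O(\Psi(L)/\epsilon)$. Since $c(U)=O(U)$, all exponents here and below are $O(L)$.

Fix $s$ and $U$. Exactly three windows have an offset $o=s-nU$ in $[U,4U)$. Call them *active*. They have distinct residues, and together they contain every $d$ with $v\in[2U,4U)$. For an active window, define
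$$\chi_\theta(t)=\theta t/\Delta-t^2/\Delta^2-\omega(o+t),\qquad -U/2\le t\le3U/2.$$
Then $-2\Delta^{-2}\le\chi_\theta''\le-\Delta^{-2}$. A critical point $t_\theta$ solves
$$\theta=2t/\Delta+\Delta\omega'(o+t).$$
The right side stays within $8U/\Delta$ of $\Delta\omega'(U)$, and its derivative lies in $[1/\Delta,2/\Delta]$. Therefore the points $t_\theta$ are at least $\epsilon\Delta/2$ apart, and every $t\in[0,U)$ is within $\epsilon\Delta$ of one of them. Also,
$$-\frac{(t-t_\theta)^2}{\Delta^2}\le\chi_\theta(t)-\chi_\theta(t_\theta)\le-\frac{(t-t_\theta)^2}{2\Delta^2}.\tag{10}$$

If $\nu$ is the residue of an active window and $t_\theta$ exists, let $\Lambda_s$ multiply coordinate $(U,\nu,\theta)$ by $e^{-s-\chi_\theta(t_\theta)}$. Otherwise let it multiply by zero. Take $\|\cdot\|_*=\|\cdot\|_\infty$.

Suppose $v\ge0$ and this coordinate of $z$ is nonzero. Then $v-(o+t)$ is a multiple of $8U$. Since $U\le o+t<5U$, we have $v\ge o+t$. Moreover,
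$$h(v)\,z_{U,\nu,\theta}=\frac{w(o+t)}{w(v)}\,e^{\chi_\theta(t)-\chi_\theta(t_\theta)}.\tag{11}$$
This is at most $1$, because $w$ is nondecreasing. If $v\ge2U_0$, choose $U$ with $v\in[2U,4U)$. Then $v=o+t$, and (11) is at least $e^{-\epsilon^2}$ for the nearest $t_\theta$. This proves (9).

Finally, (10) and the spacing of the $t_\theta$ give
$$h(v)^2\|z\|_2^2\le\frac C\epsilon\sum_{U\le v}\frac{w(\min(v,5U))^2}{w(v)^2}=O(1/\epsilon),$$
where the last step uses $w(10U)\ge2w(5U)$. This proves (R2). $\square$

### 3.3 Decreasing Factors

Now let $G$ be nonincreasing. Choose $u_0$ so large that, beyond $u_0$, the applicable properties among (P2)–(P4) hold, $|G'|\le p/2$, and $c>32$ if $c$ is unbounded.

We may also assume that the tangent $\ell$ to $G$ at $u_0$ lies below $G$ on $[0,u_0]$. To see this, let $G$ be convex beyond $u_1$ and take $u_0\ge u_1$. On $[u_1,u_0]$ the claim follows from convexity. On $[0,u_1]$, monotonicity gives
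$$G-\ell\ge\bigl(G(u_1)-\ell(u_1)\bigr)-u_1|G'(u_0)|.$$
As $u_0$ grows, the first term is nondecreasing and eventually positive, while the second tends to zero. The only exception is when $G$ is constant beyond $u_1$, and then both terms vanish.

For $u_0\le a\le b$, define the Jensen gap
$$J(a,b)=\frac{G(a)+G(b)}2-G\Bigl(\frac{a+b}2\Bigr)=\frac12\int_a^b\min(t-a,b-t)\,G''(t)\,dt.\tag{12}$$
The integral shows that $J$ is superadditive over adjacent intervals. Cut $[u_0,u]$, from left to right, into pieces of gap $\epsilon$, allowing the last piece a smaller gap. Let $N_\epsilon(u)$ be the number of pieces. Put $\Phi(u)=1+|G(u)|$ if $c$ is bounded, and $\Phi(u)=\Psi(u)$ otherwise.

**Lemma 5.** *For large $u$ and $0<\epsilon\le1$, we have $N_\epsilon(u)=O(\Phi(u)/\epsilon)$ and $N_1(u)\asymp\Phi(u)$.*

**Proof.** If $c$ is bounded, (P3) gives $0\le G(\frac{a+b}2)-G(b)\le C$. Hence
$$2J(a,b)\le G(a)-G(b)\le2J(a,b)+2C.$$
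Summing over the pieces proves both claims.

If $c$ is unbounded, (P4) and (12) give $J(a,2a)\ge c(a)/32>1$. So every piece $[a,b]$ has $b<2a$, and $G''$ varies on it by a factor at most $4$. Thus $\int_a^b\sqrt{G''}\asymp\sqrt{J(a,b)}$, and we again sum over the pieces. $\square$

**Lemma 6.** *If $G$ is nonincreasing, there is a deterministic construction with $A=O(\epsilon^{-2})$ and dimension $O(\Phi(L)/\epsilon)$.*

**Proof.** Cut $[u_0,\ln h(V)]$ as above. Let $\ell_j$ be the affine function that agrees with $G$ at the ends of piece $j=1,2,\dots$. On that piece, $\ell_j-G$ is nonnegative and concave, so it is at most twice its value at the midpoint. Thus $G\le\ell_j\le G+2\epsilon$ there. Everywhere else on $[0,\infty)$ we have $\ell_j\le G$, by convexity and the choice of $u_0$.

Write $x^pe^{\ell_j(\ln x)}=\alpha_jx^{p_j}$, where $p/2\le p_j\le p$. Define
$$y_j(d)=e^{pd/p_j},\qquad \Lambda_s=\mathrm{diag}\bigl((\alpha_je^{-ps})^{1/p_j}\bigr),\qquad \|\cdot\|_*=\|\cdot\|_\infty.$$
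For $v\ge0$ and $u=\ln h(v)$,
$$h(v)z_j=\exp\bigl((\ell_j(u)-G(u))/p_j\bigr).$$
This proves (9).

At the midpoint of any piece $j$ other than the last, $\ell_j=G+\epsilon$. So $\ell_j$ exceeds both neighboring lines by at least $\epsilon$ there. The slopes are nondecreasing in $j$, so $\ell_j\ge\ell_{j-1}+\epsilon$ to the right of that midpoint, and $\ell_j\ge\ell_{j+1}+\epsilon$ to its left.

Let $u$ lie in piece $j_0$, with $j_0=0$ if $u<u_0$. It follows that $\ell_j(u)-G(u)\le-(|j-j_0|-1)\epsilon$ for $j\ne j_0$. Summing gives $h(v)^2\|z\|_2^2=O(1/\epsilon)$, which is (R2). Lemma 5 bounds the dimension. $\square$

Lemmas 1–6, with $\epsilon$ reduced by a constant factor, prove all the upper bounds of Theorem 1.

## 4 Lower Bounds

Fix an approximation factor $\kappa$. Constants may now also depend on $\kappa$, and $D$ is large. After rescaling and taking the median of constantly many copies, we may assume that an algorithm with $S$ bits returns $F\le\hat F\le\kappa F$ with probability at least $0.95$. Its random string $\rho$ is free.

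### 4.1 One Bit for Each Dominant Dilation

**Lemma 7.** *There is a constant $Q_0$ with the following property. Suppose positive integers $N_b,v_b,\lambda_b$, $b=1,\dots,m$, satisfy*
$$N_bf(\lambda_bv_b)>Q_0\sum_{a<b}N_af(\lambda_bv_a)\quad\text{for all }b,\tag{13}$$
*and that $\sum_bN_b$ and all $v_b,\lambda_b$ are at most $D^{1/4}$. Then $S\ge m/100$.*

**Proof.** Use disjoint blocks of coordinates, with $N_b$ coordinates in block $b$. The stream has $R=400\max_b\lambda_b^2$ rounds. Round $t$ adds $\xi_{t,b}v_b$ to every coordinate of block $b$, where the $\xi_{t,b}$ are independent uniform signs. Let $M_t$ be the memory after round $t$. Measuring information in bits, define
$$I_{t,b}=I\bigl(\xi_{t,b};M_t\mid\rho,M_{t-1},(\xi_{t,a})_{a>b}\bigr).$$
The chain rule gives $\sum_bI_{t,b}\le S$ for every $t$.

Suppose $S<m/100$. Then, for some $b$, the average of $I_{t,b}$ over the rounds is below $0.01$. Let $\mathcal R$ consist of the $400\lambda_b^2$ rounds with the smallest $I_{t,b}$, and put $Y_a=\sum_{t\in\mathcal R}\xi_{t,a}$. Both $b$ and $\mathcal R$ are deterministic.

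*Two experiments.* In experiment $e\in\{0,1\}$, set $y=Y_b-2e\lambda_b$ and append one update per coordinate. These updates cancel all rounds outside $\mathcal R$, clear all blocks after $b$, and subtract a further $yv_b$ from each coordinate of block $b$. The length of the stream and the size of its updates are $O(D^{3/4})$, so the stream is admissible. It is also independent of $\rho$.

At the end, block $b$ has entries $2e\lambda_bv_b$, and block $a<b$ has entries $Y_av_a$. By (P1) and $EY_a^2=400\lambda_b^2$, the expected contribution of the earlier blocks to $F$ is at most
$$Z=C_3\sum_{a<b}N_af(\lambda_bv_a).$$
In experiment $0$, Markov's inequality gives $\hat F\le20\kappa Z$ with probability at least $0.9$. Take $Q_0=20\kappa C_3$. In experiment $1$, (13) gives $\hat F>20\kappa Z$ with probability at least $0.95$. The two output distributions therefore have total variation distance at least $0.85$.

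*The experiments are close.* Let $\mathcal W$ consist of $\rho$, the states $M_0,\dots,M_R$, all signs of blocks after $b$, and all signs of rounds outside $\mathcal R$. The output is the same function of $(\mathcal W,y)$ in both experiments.

Given $\rho$, fixing the sequence of memory states imposes a separate constraint on the signs of each round. Hence, given $\mathcal W$, the signs $\xi_{t,b}$ with $t\in\mathcal R$ are independent. The law of $\xi_{t,b}$ is its law given $\rho,M_{t-1},M_t,(\xi_{t,a})_{a>b}$, whose expected entropy is $1-I_{t,b}$.

Call a round *balanced* if this law gives each sign probability at least $1/4$. An unbalanced law has entropy below $0.82$. So the expected fraction of unbalanced rounds in $\mathcal R$ is below $0.06$, and with probability at least $0.88$, at least half of these rounds are balanced.

Fix such a value of $\mathcal W$. Each balanced law is an equal mixture of a fair sign and another law. Thus $Y_b$ can be generated as a sum of $n'$ fair signs and a remainder that is independent of them given the mixture choices. Here $n'$ is binomial, with success probability $1/2$ and at least $|\mathcal R|/2$ trials.

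Shifting a sum of $n'$ fair signs by $2$ changes its law, in total variation, by its largest atom, which is at most $(n'+1)^{-1/2}$. Also $E(n'+1)^{-1}\le4/|\mathcal R|$. So shifting $Y_b$ by $2\lambda_b$ changes its conditional law by at most $2\lambda_b/\sqrt{|\mathcal R|}=0.1$.

The two output distributions are therefore within $0.12+0.1<0.85$ of each other, a contradiction. $\square$

### 4.2 From Curvature to Dilations

**Lemma 8.** *There is a constant integer $\Gamma$ with the following property. Suppose $1\le T\le L$, and that $u_a,s_a,\gamma_a\in[0,L/100]$, $a=1,\dots,T$, satisfy*
$$\gamma_b+G(u_b+s_a)\le\gamma_a+G(u_a+s_a)-\Gamma|a-b|\quad\text{for all }a,b.\tag{14}$$
*Then $S=\Omega(TL)$.*

**Proof.** Put
$$n_a=\lceil e^{L/50+\gamma_a-pu_a}\rceil,\qquad v_a=\lceil e^{u_a}\rceil,\qquad \lambda_a=\lceil e^{s_a}\rceil.$$
By (P1),
$$n_bf(\lambda_av_b)\asymp\exp\bigl(L/50+ps_a+\gamma_b+G(u_b+s_a)\bigr).$$
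Fix an integer $Q>2Q_0+1$. For large $\Gamma$, (14) gives
$$\sum_{b\ne a}n_bf(\lambda_av_b)\le n_af(\lambda_av_a)/Q.$$

Now use the triples $(Q^jn_a,v_a,\lambda_a)$ for $0\le j\le L/(10\ln Q)$, ordered first by $j$ and then by $a$. Under the dilation $\lambda_a$, the ratio of the total contribution of the triples before $(j,a)$ to that of $(j,a)$ is at most
$$\sum_{i\ge1}Q^{-i}+Q^{-1}\sum_{i\ge0}Q^{-i}=\frac2{Q-1}<\frac1{Q_0}.$$
There are $\Omega(TL)$ triples, and they use $O(LD^{0.13})$ coordinates in total. Lemma 7 applies. $\square$

### 4.3 Proofs of Theorem 1 and Corollary 1

Taking $T=1$ in Lemma 8 gives $S=\Omega(L)$ for every regular $f$.

*Nonincreasing $G$.* Cut $[u_0,L/50]$ into pieces of Jensen gap $1$, and let $t_1<\dots<t_T$ be every $\Gamma$-th left endpoint. By Lemma 5, $T\asymp\Phi(L)$. Set
$$u_a=s_a=t_a/2,\qquad \gamma_a=-G(t_a)/2.$$
The difference $\gamma_a+G(u_a+s_a)-\gamma_b-G(u_b+s_a)$ is the Jensen gap between $t_a$ and $t_b$. By superadditivity it is at least $\Gamma|a-b|$. Hence $S=\Omega(L\Phi(L))$, which completes the second row of the table.

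*Nondecreasing $G$ with unbounded $c$.* Put
$$u^*=L/200,\qquad \Delta^2=2\Gamma/|G''(2u^*)|,\qquad T=\lfloor u^*/(2\Delta)\rfloor\asymp\sqrt{c(L)},$$
and set
$$u_a=a\Delta,\qquad s_a=u^*-a\Delta,\qquad \gamma_a=G'(u^*)s_a.$$
All the points $u_b+s_a=u^*+(b-a)\Delta$ lie in $[u^*/2,3u^*/2]$, where $G''\le-|G''(2u^*)|$. Taylor's theorem gives
$$\gamma_b+G(u_b+s_a)-\gamma_a-G(u^*)\le-\Gamma(b-a)^2.$$
Hence $S=\Omega(L\sqrt{c(L)})$. In both constructions $T=o(L)$ and $0\le\gamma_a=o(L)$, as Lemma 8 requires.

To compare the two bounds in the upper right cell, write
$$\Psi(L)=O(1)+\int_1^L\sqrt{c(u)}\,\frac{du}u.$$
This is $O(\sqrt{c(L)}\log L)$, because $c$ is eventually nondecreasing. It is $O(\sqrt{c(L)})$ if $c(u)/u^\gamma$ is eventually nondecreasing. Theorem 1 follows. $\square$

For Corollary 1, first suppose that $c$ is bounded. Then $|G(u)|=O(\log u)$ by (P3), so the space is $O(L\log L)$. By the table, it is $O(L)$ exactly when $G$ is bounded below, which is exactly when the stated growth condition holds.

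If $c$ is unbounded, (P4) gives $\Psi(L)=o(\sqrt L)$ and $|G(u)|/\ln u\to\infty$. So the space is $o(L^{3/2})$, and the growth condition fails. Both lower bounds in the second column then grow faster than $L$. $\square$

## 5 Conclusion

Correlated projections allow a sketch to choose its sampling level after the data have been seen. For the entropy norm, and for every regular function between $x^p$ and $x^p$ times a power of the logarithm, this removes all dependence on the dimension from the number of counters. For the other regular functions, the cost is governed by the curvature of $\ln f$ as a function of $\ln x$.

Three questions remain open. Our bounds can differ by a factor up to $O(\log\log D)$ when $f(x)/x^p$ increases and its curvature is unbounded but grows more slowly than any power, as for $x(\ln x)^{\ln\ln x}$. We have not treated the endpoints $p=0$ and $p=2$. Finally, our dependence on $1/\epsilon$ is polynomial but worse than the $\epsilon^{-2}$ of [16, 18], so the optimality proved here concerns the dependence on $D$ at fixed accuracy.

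## References

[1] N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences*, 58(1):137–147, 1999.

[2] A. Andoni, R. Krauthgamer, and K. Onak. Streaming algorithms via precision sampling. In *FOCS*, 2011.

[3] A. Andoni, C. Lin, Y. Sheng, P. Zhong, and R. Zhong. Subspace embedding and linear regression with Orlicz norm. In *ICML*, 2018.

[4] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *FOCS*, 2020.

[5] V. Braverman, S. R. Chestnut, D. P. Woodruff, and L. F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In *PODS*, 2016.

[6] V. Braverman and R. Ostrovsky. Zero-one frequency laws. In *STOC*, 2010.

[7] A. Chakrabarti, K. Do Ba, and S. Muthukrishnan. Estimating entropy and entropy norm on data streams. In *STACS*, 2006.

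[8] M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. In *ICALP*, 2002.

[9] P. Clifford and I. A. Cosma. A simple sketching algorithm for entropy estimation over streaming data. In *AISTATS*, 2013.

[10] N. J. A. Harvey, J. Nelson, and K. Onak. Sketching and streaming entropy via approximation theory. In *FOCS*, 2008.

[11] P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *Journal of the ACM*, 53(3):307–323, 2006.

[12] D. M. Kane, J. Nelson, and D. P. Woodruff. On the exact space complexity of sketching and streaming small norms. In *SODA*, 2010.

[13] P. Li and C.-H. Zhang. A new algorithm for compressed counting with applications in Shannon entropy estimation in dynamic data. In *COLT*, 2011.

[14] P. Li and C.-H. Zhang. Entropy estimations using correlated symmetric stable random projections. In *NIPS*, 2012.

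[15] J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the American Mathematical Society*, 50:226–251, 1941.

[16] S. Pettie and D. Wang. Sketching, moment estimation, and the Lévy–Khintchine representation theorem. In *ITCS*, 2025.

[17] E. Viola. The communication complexity of addition. *Combinatorica*, 35(6):703–747, 2015.

[18] D. Wang. Harmonic decomposition in data sketches. In *STOC*, 2025.

[19] D. P. Woodruff and G. Yang. Separating $k$-player from $t$-player one-way communication, with applications to data streams. In *ICALP*, 2019.

[20] H. Zhao, A. Lall, M. Ogihara, O. Spatscheck, J. Wang, and J. Xu. A data streaming algorithm for estimating entropies of OD flows. In *IMC*, 2007.
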